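# A Short Proof of Horizon-Free and Second-Order Bounds for Model-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic planning over a maximum-likelihood confidence set is a basic algorithm in model-based reinforcement learning (RL). Wang, Zhou, Lui and Sun showed that its regret scales with the return variances of the policies it plays, and depends on the horizon only through logarithms. This is the main theorem of Chapter 3 of Wang's thesis. We give a short, self-contained proof for the same algorithm under the same assumptions, with explicit constants. The proof stops each episode when its accumulated Hellinger error reaches one, and follows the square of a single shifted value process up to that time. It needs no exceptional episodes, higher-moment recursion, conversion between variances, or Bernstein inequality. The same lemmas give the offline guarantee.

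## 1 Introduction

Model-based RL (MBRL) estimates the transition kernel and plans with the estimate. Since the model is used at all $H$ steps of an episode, one might expect its errors to cost a power of $H$. Wang, Zhou, Lui and Sun [19] showed that they do not, provided the transitions are time-homogeneous and the total reward is normalized. Their regret bound is the first and headline result of the thesis [18], where it appears in Section 3.3 as the "Main theorem for online setting". It is the theorem we reprove. We do not treat the other chapters, which study unrelated problems.

The analysis in [18, 19] has three stages. It first removes a set of exceptional episodes, using two additional eluder lemmas. It then bounds the remaining regret by the one-step variances of the *learned* value functions. Finally, it converts these into variances of the true returns. The conversion uses a recursion over $2^m$-th moments, Bernstein's inequality at every level, and a concentration bound for the total variance.

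All three stages can be avoided.

> *One square, followed up to one stopping time, bounds the value error of a model directly by the variance of the true return.*

Our contributions are as follows.

1. We prove a simulation lemma with no horizon factor (Lemma 4). Its only computation is completing a square. Its error term is a *stopped* sum of squared Hellinger distances, to which the ordinary eluder pigeonhole argument applies.
2. We deduce the online theorem at full strength (Theorem 1), with the factor $\log(KH|\mathcal P|/\delta)$ reduced to $\log(K|\mathcal P|/\delta)$. The first-order, deterministic and infinite-class corollaries follow, as does the offline theorem.

Every lemma is proved here, including the standard likelihood and eluder bounds. The only tail bounds we use are Markov's inequality and its supermartingale form, Ville's inequality.

## 2 Related Work

**Model-based RL.** The online algorithm is optimistic maximum likelihood estimation (MLE) [7, 8], and the offline algorithm is due to Uehara and Sun [10]. Lemma 3 is the classical Hellinger bound for MLE [1, 11, 14]. Lemma 2 is the pigeonhole bound of Russo and Van Roy [9], in the $\ell_1$ form of Liu et al. [7]; see [2] for a recent localized version. Neither lemma is new.

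**Horizon-free and instance-dependent bounds.** Zhang, Ji and Du [15] used the higher-moment recursion for tabular MDPs. They also cut an episode at the first step that triggers a count update. Our stopping rule adapts that idea, with Hellinger error in place of counts. Huang et al. [5] treat general function classes by variance-weighted regression. Zhou et al. [17] obtain asymptotically optimal tabular regret with no dependence on $H$. Both study different algorithms. We know of no earlier proof of the present theorem other than that of [18, 19].

**Change of measure.** Lemma 1 is a variant of the second-order mean comparison of Wang et al. [13], which has a simplified proof in [12]. Telescoping squares to control variances is a familiar device, used for example in [16] and in the offline proof of [19]. Foster, Block and Misra [3] obtain variance-dependent bounds for imitation learning by comparing whole trajectories. In that spirit, one could approach Lemma 4 by combining mean comparison with Jayram's subadditivity theorem for Hellinger distance ([6], [4, Lemma D.2]), taking care that returns under a wrong model need not lie in $[0,1]$. Our argument uses neither result.

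## 3 Preliminaries

**Markov Decision Processes.** An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, a fixed initial state $s_0$, a known reward $r(s,a)$, and an unknown time-homogeneous kernel $P^\star$. Let $\Pi$ be the set of deterministic nonstationary policies, and write $x_h=(s_h,a_h)$. An episode yields the $H$ transitions $(x_h,s_{h+1})$, $0\le h<H$, and the return $R=\sum_{h<H}r(x_h)$.

The value function of $\pi$ under a kernel $P$ is $V^\pi_{h;P}$, with $V^\pi_{H;P}=0$. We abbreviate $V_P^\pi=V^\pi_{0;P}(s_0)$ and $V^\pi=V^\pi_{P^\star}$. Expectation under $\pi$ and $P^\star$ is $\mathbb E_\pi$, and $\mathrm{Var}_\pi=\mathbb E_\pi(R-V^\pi)^2$.

**Assumptions.** The learner has a class $\mathcal P$ of kernels, given by densities with respect to a common measure. The class is finite except in Corollary 2. As in [18], we assume:

- $P^\star\in\mathcal P$;
- $R\in[0,1]$ on trajectories of the true MDP;
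- $V^\pi_{h;P}(s)\in[0,1]$ for all $\pi$, $h$, $s$ and $P\in\mathcal P$.

Taking $h=H-1$ in the last condition shows that $r\ge0$. Hence all partial sums of rewards on a true trajectory lie in $[0,1]$.

**Online and offline RL.** Online, the learner plays $\pi^0,\dots,\pi^{K-1}$ and incurs regret $\sum_k(V^{\pi^\star}-V^{\pi^k})$, where $\pi^\star$ is optimal. Offline, it receives $K$ trajectories of the true MDP, whose actions may depend arbitrarily on the past, and outputs one policy.

**Additional notation.** For data $\mathcal D=\{(x_t,s'_t)\}_{t\le n}$, let $\ell_n(P)=\sum_{t\le n}\log P(s'_t\mid x_t)$. The version space with threshold $\beta$ is
$$
\widehat{\mathcal P}(\mathcal D)=\Big\{P\in\mathcal P:\ \ell_n(P)\ge\sup_{P'\in\mathcal P}\ell_n(P')-\beta\Big\}.
$$
The squared Hellinger distance is $\mathbb H^2(p\|q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. We set
$$
g_P(x)=\mathbb H^2\big(P^\star(x)\,\|\,P(x)\big)\in[0,1],\qquad \Psi=\{g_P:P\in\mathcal P\}.
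$$

Adding mean-zero noise to a number cannot decrease its expected square. If the noise is centered under the wrong distribution, the decrease is at most a multiple of the *squared* Hellinger distance.

**Lemma 1 (One-step inequality).** *Let $p,q$ be probability densities, and let $|f|\le1$ with $\mathbb E_qf=0$. For every $z\in\mathbb R$,*
$$
\mathbb E_p(z+f)^2\ \ge\ z^2-(8z^2+4|z|)\,\mathbb H^2(p\|q).
$$

*Proof.* Put $w=\sqrt p-\sqrt q$, so that $p-q=2w\sqrt p-w^2$. Since $\int fq=0$,
$$
\mathbb E_p(z+f)^2-z^2=\int\big(f^2p+2zf(p-q)\big)=\int(f\sqrt p+2zw)^2-\int(4z^2+2zf)\,w^2 .
$$
Drop the first integral on the right, and use $|f|\le1$ and $\int w^2=2\mathbb H^2(p\|q)$. ∎

## 4 Online Setting

We index the algorithm as it is analyzed in [18]: the policy of episode $k$ is computed from episodes $0,\dots,k-1$.

> **Algorithm 1: Optimistic Model-based RL (O-MBRL).**
>
> Play an arbitrary policy $\pi^0$ and store its transitions in $\mathcal D$. For $k=1,\dots,K-1$:
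>
> 1. Choose $(\pi^k,\widehat P^k)$ maximizing $V^\pi_P$ over $\pi\in\Pi$ and $P\in\widehat{\mathcal P}(\mathcal D)$.
> 2. Play $\pi^k$ and add its transitions to $\mathcal D$.

**Definition 1 ($\ell_1$ eluder dimension [7, Definitions 17–18]).** A sequence $y_1,\dots,y_m$ in $\mathcal S\times\mathcal A$ is *$\epsilon$-independent* if for each $t$ there is $g\in\Psi$ with
$$
\sum_{i<t}g(y_i)\le\epsilon<g(y_t).
$$
The dimension $\mathrm{DE}_1(\Psi,\mathcal S\times\mathcal A,\epsilon_0)$ is the greatest length of a sequence that is $\epsilon$-independent for some $\epsilon\ge\epsilon_0$.

This is the definition that [18] cites and uses in its proofs, although its printed statement is abbreviated. With the usual convention that the dimension is at least one, we write
$$
d=\max\{1,\ \mathrm{DE}_1(\Psi,\mathcal S\times\mathcal A,1/(KH))\}.
$$

**Theorem 1 (Online regret).** *Let $\delta\in(0,1)$ and $\beta\ge2\log(2|\mathcal P|/\delta)$, and put $\Gamma=d\beta\log(eKH)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
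$$
\sum_{k=0}^{K-1}\big(V^{\pi^\star}-V^{\pi^k}\big)\ \le\ 16\sqrt{\Gamma\sum_{k=0}^{K-1}\mathrm{Var}_{\pi^k}}+241\,\Gamma. \tag{1}
$$

For $K\ge2$, the threshold $\beta=4\log(K|\mathcal P|/\delta)$ of [18] is admissible and gives
$$
\Gamma\le10\,d\,\log(K|\mathcal P|/\delta)\log(KH).
$$
The main theorem of [18] is (1), up to constants, with the larger quantity $d\log(KH|\mathcal P|/\delta)\log(KH)$ in place of $\Gamma$. It therefore follows from Theorem 1. For $K=1$ the regret is trivially at most one.

**Corollary 1 (First-order and deterministic bounds).** *On the event of Theorem 1, the regret is at most $16\sqrt{\Gamma KV^{\pi^\star}}+241\Gamma$. If $P^\star$ is deterministic, it is at most $241\Gamma$.*

*Proof.* We have $\mathrm{Var}_\pi\le\mathbb E_\pi R^2\le V^\pi\le V^{\pi^\star}$. If $P^\star$ is deterministic, then $\mathrm{Var}_\pi=0$. ∎

**Infinite model classes.** For finite $\mathcal S$, let $N$ be the least number of brackets $[l,u]=\{P:l\le P\le u\}$ with $\|u-l\|_\infty\le(KH|\mathcal S|)^{-1}$ needed to cover $\mathcal P$.

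**Corollary 2.** *Let $K\ge2$ and $\beta=7\log(KN/\delta)$. With probability at least $1-\delta$, (1) holds with $\Gamma=3d\beta\log(eKH)$.*

### 4.1 Proof Sketch of Theorem 1

The full proof is in Appendices A.1–A.3. It is organized around one quantity. Given a model $P$ and a trajectory, define
$$
T=\min\Big\{h:\ h=H\ \text{ or }\ \sum_{j<h}g_P(x_j)\ge1\Big\},\qquad L=\sum_{h<T}g_P(x_h). \tag{2}
$$
We call $L$ the *stopped error*. It lies in $[0,2]$, and it is at least one whenever $T<H$. The stopping occurs only in the analysis.

*The stopped error controls the value.* Add the rewards collected so far to the model's prediction of the remaining reward. This process starts at $V_P^\pi$, ends at $R$, and is a martingale under $P$. After shifting it by a constant, we apply Lemma 1 to its square at each step before $T$. The steps after $T$ cost a bounded amount, which is charged to $L\ge1$. This gives
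$$
|V_P^\pi-V^\pi|\lesssim\sqrt{\mathrm{Var}_\pi\,\mathbb E_\pi L}+\mathbb E_\pi L.
$$
The true variance appears because the process ends at the true return.

*The stopped errors have a small sum.* By the MLE bound, $\widehat P^k$ has total error at most $\beta$ on earlier episodes. At any step before $T$, the preceding steps of the current episode add less than one. So the ordinary eluder bound applies with budget $\beta+1$, and the stopped errors sum to $O(\Gamma)$. Since they are bounded and nonnegative, their conditional means also sum to $O(\Gamma)$. Optimism and Cauchy–Schwarz finish the proof.

## 5 Offline Setting

Given offline data $\mathcal D$, the CPPO-LR algorithm [10] outputs
$$
\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min_{P\in\widehat{\mathcal P}(\mathcal D)}V_P^\pi .
$$

**Definition 2 (Single-policy coverage [18]).** For a comparator $\pi\in\Pi$, let $C^\pi_{\mathcal D}$ be the least $C\ge0$ such that
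$$
\mathbb E_\pi g_P(x_h)\le\frac CK\sum_{k=0}^{K-1}g_P(x_h^k)\qquad\text{for all }h<H,\ P\in\mathcal P .
$$

**Theorem 2 (Offline performance gap).** *Let $\beta=4\log(|\mathcal P|/\delta)$. With probability at least $1-\delta$, every comparator $\pi$ with $C^\pi_{\mathcal D}<\infty$ satisfies*
$$
V^\pi-V^{\widehat\pi}\le\sqrt{\frac{40\,C^\pi_{\mathcal D}\,\beta\,\mathrm{Var}_\pi}{K}}+\frac{40\,C^\pi_{\mathcal D}\,\beta}{K}.
$$

Substituting a high-probability bound on $C^\pi_{\mathcal D}$ recovers the offline theorem of [18]. The proof is in Appendix A.4.

## 6 Conclusion

The horizon-free and second-order guarantees for MLE-based MBRL follow from the standard likelihood and eluder bounds and one stopped simulation lemma. In Theorem 1, the horizon enters only through the eluder bound, which is applied to a sequence of at most $KH$ points. We have not tried to remove this last logarithm or to optimize the constants.

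## Appendix A

### A.1 The Eluder Dimension Bound

**Lemma 2 (Pigeonhole bound).** *Let $n\le KH$ and $b\ge0$. Suppose that $y_1,\dots,y_n\in\mathcal S\times\mathcal A$ and $f_1,\dots,f_n\in\Psi$ satisfy $\sum_{i<t}f_t(y_i)\le b$ for all $t$. Then*
$$
\sum_{t\le n}f_t(y_t)\le1+d+db\log(KH).
$$

*Proof.* Fix $\epsilon\ge1/(KH)$ and start with $m=\lfloor b/\epsilon\rfloor+1$ empty lists. Go through the indices $t$ with $f_t(y_t)>\epsilon$ in increasing order. Append $y_t$ to a list on which $f_t$ sums to at most $\epsilon$. Such a list exists, because the sum of $f_t$ over all lists is at most $b<m\epsilon$.

Each list is $\epsilon$-independent, so it has at most $d$ entries. Thus $\#\{t:f_t(y_t)>\epsilon\}\le d(1+b/\epsilon)$, and
$$
\sum_tf_t(y_t)=\int_0^1\#\{t:f_t(y_t)>\epsilon\}\,\mathrm d\epsilon\le\frac n{KH}+\int_{1/(KH)}^1d\Big(1+\frac b\epsilon\Big)\mathrm d\epsilon .
$$
Evaluating the integral gives the claim. ∎

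### A.2 Other Supporting Lemmas

Ville's inequality states that a nonnegative supermartingale with $W_0=1$ satisfies $\Pr(\sup_nW_n\ge a)\le1/a$ for all $a>0$.

**Lemma 3 (MLE bound).** *Suppose that each $x_t$ is chosen based on the past, and then $s'_t\sim P^\star(x_t)$. Let $\mathcal D_n$ be the first $n$ transitions. With probability at least $1-|\mathcal P|e^{-\beta/2}$, for all $n$,*
$$
P^\star\in\widehat{\mathcal P}(\mathcal D_n)\qquad\text{and}\qquad\sum_{t\le n}g_P(x_t)\le\beta\quad\text{for all }P\in\widehat{\mathcal P}(\mathcal D_n). \tag{3}
$$

*Proof.* Given the past and $x_t$, the ratio $\sqrt{P(s'_t\mid x_t)/P^\star(s'_t\mid x_t)}$ has mean $1-g_P(x_t)\le e^{-g_P(x_t)}$. So the exponential of
$$
U_n(P)=\tfrac12\big(\ell_n(P)-\ell_n(P^\star)\big)+\sum_{t\le n}g_P(x_t)
$$
is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with the stated probability $U_n(P)\le\beta/2$ for all $n$ and $P$.

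Since $g_P\ge0$, this gives $\ell_n(P)-\ell_n(P^\star)\le\beta$ for all $P$, which is the first claim. Every $P\in\widehat{\mathcal P}(\mathcal D_n)$ has $\ell_n(P)-\ell_n(P^\star)\ge-\beta$, which gives the second. ∎

**Lemma 4 (Stopped simulation lemma).** *Fix $\pi\in\Pi$ and $P\in\mathcal P$. Define $L$ by (2), and put $\mu=40\,\mathbb E_\pi L$. Then*
$$
|V_P^\pi-V^\pi|\le\sqrt{\mu\,\mathrm{Var}_\pi}+\mu .
$$

*Proof.* Let $\Delta=V_P^\pi-V^\pi$, and fix a real $\lambda$ with $|\lambda|\ge2$. Along a true trajectory of $\pi$, define
$$
Z_h=\lambda-V^\pi+\sum_{j<h}r(x_j)+V^\pi_{h;P}(s_h).
$$
By the definitions and the normalization assumptions,
$$
Z_0=\lambda+\Delta,\qquad \mathbb E_\pi Z_H^2=\lambda^2+\mathrm{Var}_\pi,\qquad |Z_h|\le|\lambda|+2\le2|\lambda| .
$$

The Bellman equation for $P$ gives $Z_{h+1}=Z_h+f(s_{h+1})$, where
$$
f=V^\pi_{h+1;P}-\mathbb E_{s'\sim P(x_h)}V^\pi_{h+1;P}(s').
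$$
This function has $|f|\le1$ and mean zero under $P(x_h)$. Also $8Z_h^2+4|Z_h|\le36\lambda^2$. Lemma 1, with $p=P^\star(x_h)$ and $q=P(x_h)$, therefore yields
$$
Z_h^2\le\mathbb E_\pi\big[Z_{h+1}^2\mid x_0,\dots,x_h\big]+36\lambda^2g_P(x_h).
$$
The event $\{h<T\}$ is determined by $x_0,\dots,x_{h-1}$. Multiply by its indicator, take expectations, and sum over $h$ to get
$$
Z_0^2\le\mathbb E_\pi Z_T^2+36\lambda^2\,\mathbb E_\pi L .
$$

Next, $Z_T^2\le Z_H^2+4\lambda^2L$. This is trivial if $T=H$, and otherwise $L\ge1$ and $Z_T^2\le4\lambda^2$. Hence
$$
(\lambda+\Delta)^2\le\lambda^2+\mathrm{Var}_\pi+\mu\lambda^2 .
$$
Give $\lambda$ the sign of $\Delta$, expand the left side, and drop $\Delta^2$:
$$
|\Delta|\le\frac{\mathrm{Var}_\pi}{2|\lambda|}+\frac{\mu|\lambda|}{2}.
$$
Take $|\lambda|=2+\sqrt{\mathrm{Var}_\pi/\mu}$ if $\mu>0$, and let $|\lambda|\to\infty$ if $\mu=0$. ∎

### A.3 Detailed Proofs for the Online Setting

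**Proof of Theorem 1.** Episode $0$ contributes at most one to the regret. All sums over $k$ below run from $1$ to $K-1$. Let $T_k$ and $L_k$ be given by (2) for the model $\widehat P^k$ and the trajectory of episode $k$. Let $\mathbb E_k$ denote expectation given everything before that trajectory is drawn, including $(\pi^k,\widehat P^k)$. Note that $1\le\beta\le d\beta\le\Gamma$.

*Step 1: the good event.* By Lemma 3, (3) holds with probability at least $1-\delta/2$. Since $e^{-u/2}\le1-u/4$ on $[0,2]$, we have $\mathbb E_ke^{-L_k/2}\le e^{-\mathbb E_kL_k/4}$. So $\exp\big(\sum_k(\mathbb E_kL_k/4-L_k/2)\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_k\mathbb E_kL_k\le2\sum_kL_k+4\log(2/\delta)\le2\sum_kL_k+2\beta. \tag{4}
$$
Assume from now on that (3) and (4) both hold.

*Step 2: the stopped errors.* List the points $x_h^k$ with $k\ge1$ and $h<T_k$ in chronological order. Attach the function $g_{\widehat P^k}$ to $x_h^k$, and sum it over the points preceding $x_h^k$ in the list. Earlier episodes contribute at most $\beta$, by (3). Episode $k$ contributes less than one, because $h<T_k$. Lemma 2 with $b=\beta+1\le2\beta$ gives
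$$
\sum_kL_k\le1+d+2d\beta\log(KH)\le2\Gamma .
$$
By (4), the numbers $\mu_k=40\,\mathbb E_kL_k$ satisfy $\sum_k\mu_k\le240\,\Gamma$.

*Step 3: the regret.* By (3), $P^\star$ lies in every version space, so $V^{\pi^\star}\le V^{\pi^k}_{\widehat P^k}$. Lemma 4 and Cauchy–Schwarz give
$$
\sum_k\big(V^{\pi^\star}-V^{\pi^k}\big)\le\sum_k\Big(\sqrt{\mu_k\mathrm{Var}_{\pi^k}}+\mu_k\Big)\le\sqrt{240\,\Gamma\sum_k\mathrm{Var}_{\pi^k}}+240\,\Gamma .
$$
Adding $1\le\Gamma$ for episode $0$ proves (1). ∎

**Proof of Corollary 2.** Only Lemma 3 needs to change. Let $\epsilon=1/(KH)$, and let $u$ be the upper end of a bracket containing $P$. Then $\sum_{s'}(u-P)(s'\mid x)\le\epsilon$ for all $x$. Define $\ell_n(u)$ as for a kernel, and put
$$
g_u(x)=\tfrac12\sum_{s'}\Big(\sqrt{u(s'\mid x)}-\sqrt{P^\star(s'\mid x)}\Big)^2.
$$
The ratio $\sqrt{u/P^\star}$ has conditional mean at most $1+\epsilon/2-g_u$. Apply the argument of Lemma 3 to the $N$ upper ends. With probability at least $1-\delta/2$, for all $u$ and all $n\le KH$,
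$$
\tfrac12\big(\ell_n(u)-\ell_n(P^\star)\big)+\sum_{t\le n}g_u(x_t)\le\log(2N/\delta)+\tfrac12\le\beta/2 .
$$
Since $\ell_n(P)\le\ell_n(u)$, it follows as before that $P^\star$ is in the version space, and that $\sum_tg_u(x_t)\le\beta$ whenever $P$ is in it.

Finally, $(\sqrt u-\sqrt P)^2\le u-P$ gives $g_P\le2g_u+\epsilon$. So $\sum_tg_P(x_t)\le2\beta+1\le3\beta$. The proof of Theorem 1 now applies with error budget $3\beta$. ∎

### A.4 Detailed Proof for the Offline Setting

**Proof of Theorem 2.** By Lemma 3, (3) holds with probability at least $1-\delta$. On this event, fix a comparator $\pi$, and let $P$ minimize $V_P^\pi$ over $\widehat{\mathcal P}(\mathcal D)$. Since $P^\star\in\widehat{\mathcal P}(\mathcal D)$, the choice of $\widehat\pi$ gives
$$
V^{\widehat\pi}\ge\min_{P'\in\widehat{\mathcal P}(\mathcal D)}V^{\widehat\pi}_{P'}\ge V^\pi_P .
$$
By Definition 2 and (3), the stopped error of $(\pi,P)$ satisfies
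$$
\mathbb E_\pi L\le\sum_{h<H}\mathbb E_\pi g_P(x_h)\le C^\pi_{\mathcal D}\,\beta/K .
$$
Lemma 4 holds for every pair $(\pi,P)$, so it applies to this one and gives the claim. ∎
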